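# Operator Splitting Methods with Variable Scaling and Long Relaxation Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Douglas–Peaceman–Rachford–Varga family is studied for solvable inclusions with two maximal monotone operators and for scaling parameters with summable relative changes. The usual upper bound on each relaxation parameter is replaced by either of two cumulative conditions. The first admits unbounded parameters. The second allows short and long steps to cancel completely, provided that the parameters stay away from zero and the accumulated excess is small. Under either condition, divergence of a signed series implies weak convergence, and strong convergence if one operator is strongly monotone. If the first operator is merely monotone, this divergence is also necessary for convergence on all problems. A planar cycle shows that the signed series alone is not sufficient.

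*Key words:* Operator splitting, monotone operator, relaxation parameter, long steps, variable scaling, convergence

*2020 MSC:* 47H05, 47J25, 65K05

## 1. Introduction

Let $A,B:H\rightrightarrows H$ be maximal monotone operators on a real Hilbert space $H$. We are concerned with the inclusion
$$0\in A(x)+B(x),\tag{1}$$
which is assumed to have a solution. The Douglas–Peaceman–Rachford–Varga (DPRV) family treats (1) by one resolvent step for each operator per iteration. It involves a scaling parameter $\mu_k>0$ and a relaxation parameter $\gamma_k>0$. The choices $\gamma_k=1$ and $\gamma_k=2$ give the Douglas–Rachford and the Peaceman–Rachford method, see Lions and Mercier [16].

Building on He et al. [15], Dong and Fischer [10, Theorem 1] admitted scaling parameters with summable relative changes. They proved weak convergence if $A+B$ is maximal monotone and
$$\liminf_{k\to\infty}\gamma_k\bigl(2-\gamma_k+\mu_k\min\{\alpha,\beta\}\bigr)>0,\tag{2}$$
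where $\alpha,\beta\ge0$ are monotonicity moduli of $A$ and $B$. Their theorem also deals with strong convergence for $\alpha+\beta>0$ and $\gamma_k\le2$.

Several of these assumptions can be weakened. For $\gamma_k=1$, the maximality of $A+B$ was removed by Svaiter [22] for fixed scaling, and by Lorenz and Tran-Dinh [17] and Atenas et al. [2] for variable scaling. For fixed $\mu$, the bound on $\gamma_k$ can be raised to $2+2\mu\alpha\beta/(\alpha+\beta)$, see [4, 18]. For fixed $\mu$ and $\gamma_k\in(0,2)$, the classical condition $\sum_k\gamma_k(2-\gamma_k)=\infty$ suffices [7, 14]. More recently, Atenas, Dao and Tam [3, Theorem 3.5] combined variable scaling and relaxation for conically averaged maps under an analogue of (2). Santamaria [20] gave a necessary and sufficient series condition for a variant with two fixed stepsizes in which one operator is a subdifferential.

All these results bound each $\gamma_k$, at least for large $k$. For merely monotone operators the bound is at most 2. Longer steps are known to be possible for gradients of convex functions [1, 13], with a line search [11], for certain strongly monotone problems under further assumptions [21], and almost surely for independent random parameters [8].

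We show that deterministic long steps are possible for arbitrary maximal monotone operators. Theorem 1 in Section 4 replaces (2) by a cumulative condition together with the divergence of a series whose terms may have both signs. To our knowledge, this is new even for fixed scaling and $A=0$. For $\alpha=\beta=0$ it has the following consequences.

- Repeating $N-1$ steps with $\gamma_k=1$ and one step with $\gamma_k=\gamma$ gives weak convergence whenever $0<\gamma<1+\sqrt N$. This threshold cannot be increased.
- A subsequence of $\{\gamma_k\}$ may grow like $\sqrt k$. In infinite dimensions, no larger order works for all problems.
- Let $\gamma_k\ge\theta$ with $\theta\in(0,2]$, and let all sums of consecutive terms $c_k=\gamma_k(2-\gamma_k)$ be at least $-\theta^3/64$. Then weak convergence to a solution holds for all solvable problems if and only if $\sum_k(c_k+c_k^2)=+\infty$.

Section 5 examines the sharpness of the conditions. Our subject is convergence, and no acceleration is claimed.

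## 2. Preliminaries

We write $t^+:=\max\{t,0\}$ and $t^-:=\max\{-t,0\}$.

**Definition 1.** For $\alpha\ge0$, an operator $T:H\rightrightarrows H$ is *$\alpha$-monotone* if $\langle x-x',a-a'\rangle\ge\alpha\|x-x'\|^2$ for all $(x,a),(x',a')\in\operatorname{graph}T$. The pair $(A,B)$ is *$(\alpha,\beta)$-monotone* if $A$ is $\alpha$-monotone and $B$ is $\beta$-monotone.

Throughout, $(A,B)$ is an $(\alpha,\beta)$-monotone pair of maximal monotone operators, where $\alpha=\beta=0$ is allowed. We set $\omega:=\alpha\beta/(\alpha+\beta)$, with $\omega:=0$ if $\alpha=\beta=0$, and
$$S:=\{(x^*,a^*)\mid a^*\in A(x^*),\ -a^*\in B(x^*)\}\neq\emptyset .$$

The following facts can be found in [5]. Every monotone operator has a maximal monotone extension. If $T$ is maximal monotone and $\mu>0$, then $(I+\mu T)^{-1}$ is defined on all of $H$ and nonexpansive, and $\operatorname{graph}T$ is sequentially closed in the weak $\times$ strong topology. Maximal monotonicity is preserved by inversion, by Cartesian products, and by adding a bounded skew linear map. We also note that
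$$\|x-x'\|^2+\mu^2\|a-a'\|^2\le\|x-x'+\mu(a-a')\|^2\tag{3}$$
for all $(x,a),(x',a')\in\operatorname{graph}A$ and $\mu>0$.

**Lemma 1** ([5, Lemma 5.31]). *Let $\{u_k\},\{v_k\},\{\lambda_k\},\{\nu_k\}\subset[0,\infty)$ satisfy $u_{k+1}\le(1+\lambda_k)u_k-v_k+\nu_k$. If $\{\lambda_k\}$ and $\{\nu_k\}$ are summable, then $\{u_k\}$ converges and $\{v_k\}$ is summable.*

For $(x,a)\in\operatorname{graph}A$ and $\mu>0$, let $(y,b)\in\operatorname{graph}B$ solve $y+\mu b=x-\mu a$. We define the scaled residual
$$G_\mu(x,a):=(1+\mu\omega)(x-y).\tag{4}$$
Part (i) of the next lemma is the known estimate behind the bound $2+2\mu\omega$, cf. [4].

**Lemma 2.** *Let $\mu,\nu>0$.*

(i) *If $\Delta$ denotes the difference of the quantities belonging to two points of $\operatorname{graph}A$, then*
$$\langle\Delta G_\mu,\Delta x+\mu\Delta a\rangle-\|\Delta G_\mu\|^2=\mu(1+\mu\omega)\bigl(\langle\Delta x,\Delta a\rangle+\langle\Delta y,\Delta b\rangle-\omega\|\Delta x-\Delta y\|^2\bigr)\ge0.\tag{5}$$

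(ii) *With $t:=|\nu/\mu-1|$,*
$$\|G_\nu(x,a)-G_\mu(x,a)\|\le(2t+t^2)\|G_\mu(x,a)\|.\tag{6}$$

*Proof.* (i) For $r:=\Delta x-\Delta y=\mu(\Delta a+\Delta b)$ we have
$$\langle r,\Delta x+\mu\Delta a\rangle-\|r\|^2=\langle r,\Delta y\rangle+\mu\langle r,\Delta a\rangle=\mu\langle\Delta x,\Delta a\rangle+\mu\langle\Delta y,\Delta b\rangle .$$
This gives the identity. The inequality follows from $\alpha\|u\|^2+\beta\|v\|^2\ge\omega\|u-v\|^2$.

(ii) Let $y$ and $y'$ belong to $\mu$ and $\nu$, respectively. Since $y+\nu b=x-\nu a+(\nu-\mu)(a+b)$, nonexpansiveness of $(I+\nu B)^{-1}$ yields $\|y'-y\|\le|\nu-\mu|\|a+b\|=t\|x-y\|$. Moreover, $(1+\nu\omega)/(1+\mu\omega)$ differs from 1 by at most $t$. □

## 3. The DPRV family with long relaxation steps

The iteration is that of [10]. Only the requirements on $\gamma_k$ will change.

**Variable Scaling DPRV Algorithm**

**Step 0.** Take $(x^0,a^0)\in\operatorname{graph}A$ and $\mu_0>0$. Set $k:=0$.

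**Step 1.** Compute $(y^k,b^k)\in\operatorname{graph}B$ with
$$y^k+\mu_kb^k=x^k-\mu_ka^k.\tag{7}$$

**Step 2.** Take $\gamma_k>0$ and compute $(x^{k+1},a^{k+1})\in\operatorname{graph}A$ with
$$x^{k+1}+\mu_ka^{k+1}=x^k+\mu_ka^k-\gamma_k(x^k-y^k).\tag{8}$$

**Step 3.** Take $\tau_k\in[0,1)$ and $\mu_{k+1}$ with $|\mu_{k+1}-\mu_k|\le\tau_k\mu_k$. Increase $k$ by one and return to Step 1.

**Remark 1.** We omit a stopping test. If $x^k=y^k$, then $(x^k,a^k)\in S$ and the iterates remain there. From now on $\{\tau_k\}$ is summable. Since $|\ln\mu_{k+1}-\ln\mu_k|\le-\ln(1-\tau_k)$, the sequence $\{\mu_k\}$ has bounded variation and a limit $\bar\mu>0$.

Let us put
$$h_k:=\frac{\gamma_k}{1+\mu_k\omega},\qquad c_k:=h_k(2-h_k).\tag{9}$$
Thus $h_k=\gamma_k$ if $\alpha\beta=0$. Step $k$ is called *long* if $h_k>2$, that is, if $c_k<0$.

**Definition 2.** We consider the following conditions on the parameters.

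**(C1)** There is a sequence $\{w_k\}$ with $\inf_kw_k>0$ and
$$(1+c_k^-)\,w_{k+1}\le w_k+c_k\quad\text{for all }k.$$

**(C2)** There are $\theta\in(0,2]$ and $k_0$ such that
$$h_k\ge\theta\quad\text{and}\quad\sum_{i=k}^nc_i\ge-\frac{\theta^3}{64}\quad\text{for all }n\ge k\ge k_0.$$

**(D)** $\displaystyle\sum_{k=0}^\infty(c_k+c_k^2)=+\infty$.

**Remark 2.** In (C1), $w_k$ is a reserve that is built up by short steps and spent on long ones. With equality in (C1), the numbers $v_k:=1+w_k$ obey
$$v_{k+1}=\frac{v_k+c_k^+}{1+c_k^-}.\tag{10}$$
Hence (C1) holds if some $v_0$ leads to $\inf_kv_k>1$. This is the case whenever $\sum_kc_k^-<\infty$. Since $2\omega\ge\min\{\alpha,\beta\}$, condition (2) implies $\liminf_kc_k>0$, and therefore both (C1) and (D).

**Lemma 3.** *Let (C1) or (C2) hold. If (D) fails, then $\{c_k^2\}$ is summable and the sums $s_n:=\sum_{k<n}c_k$ are bounded.*

*Proof.* It suffices to show that $\{s_n\}$ is bounded or tends to $+\infty$. Under (C2) this follows from $s_n\ge s_k-1/8$ for $n\ge k\ge k_0$. Under (C1), summation gives
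$$s_n\ge\Bigl(\inf_kw_k\Bigr)\sum_{k<n}c_k^--w_0.\tag{11}$$
So $s_n\to+\infty$ if $\sum_kc_k^-=\infty$. Otherwise $\{s_n\}$ has a limit in $(-\infty,+\infty]$. □

## 4. Convergence

We fix an arbitrary $(x^*,a^*)\in S$ and define
$$z^k:=x^k-x^*+\mu_k(a^k-a^*),\qquad g^k:=G_{\mu_k}(x^k,a^k),\qquad\sigma_k:=\langle g^k,z^k\rangle-\|g^k\|^2 .$$
The next lemma describes one iteration with any $\gamma_k>0$. Estimate (13) is a variant of [10, Lemma 4].

**Lemma 4.** *For all $k$ we have $\sigma_k\ge0$, $\|g^k\|\le\|z^k\|$, and*
$$\|z^{k+1}-(z^k-h_kg^k)\|\le\tau_k\|z^k-h_kg^k\|,\tag{12}$$
$$\|z^{k+1}\|^2\le(1+\tau_k)^2\bigl(\|z^k\|^2-c_k\|g^k\|^2-2h_k\sigma_k\bigr),\tag{13}$$
$$\|g^{k+1}\|^2\le(1+\tau_k)^4(1+c_k^-)\|g^k\|^2.\tag{14}$$

*Proof.* The first two claims follow from (5) and $G_{\mu_k}(x^*,a^*)=0$. By (8),
$$z^k-h_kg^k=x^{k+1}-x^*+\mu_k(a^{k+1}-a^*).$$
Step 3 and (3) now give (12). Expanding $\|z^k-h_kg^k\|^2$ then gives (13).

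Let $\hat g:=G_{\mu_k}(x^{k+1},a^{k+1})$. From (5) and (8) we get $\|g^k-\hat g\|^2\le h_k\langle g^k-\hat g,g^k\rangle$, that is,
$$\|\hat g-(1-h_k/2)g^k\|\le(h_k/2)\|g^k\|.$$
Hence $\|\hat g\|\le\max\{1,h_k-1\}\|g^k\|=(1+c_k^-)^{1/2}\|g^k\|$. Finally, (6) yields $\|g^{k+1}\|\le(1+\tau_k)^2\|\hat g\|$. □

For (C1) we use a weighted sum of squared distance and squared residual. Such potentials are familiar from the analysis of convergence rates, cf. [9].

**Lemma 5.** *Under (C1), $\{z^k\}$ is bounded and $\{h_k\sigma_k\}$ is summable. If (D) holds as well, then $g^k\to0$ and $\{\|z^k\|\}$ converges.*

*Proof.* The numbers $\Pi_k:=\prod_{i<k}(1+\tau_i)^{-4}$ decrease to a positive limit. Set $Z_k:=\Pi_k\|z^k\|^2$ and $R_k:=\Pi_k\|g^k\|^2$. By Lemma 4,
$$Z_{k+1}\le Z_k-c_kR_k-2\Pi_kh_k\sigma_k,\qquad\ell_k:=(1+c_k^-)R_k-R_{k+1}\ge0.$$
With (C1) this implies
$$Z_{k+1}+w_{k+1}R_{k+1}\le Z_k+w_kR_k-w_{k+1}\ell_k-2\Pi_kh_k\sigma_k .$$
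Thus $\{Z_k\}$ and $\{R_k\}$ are bounded, and $\{\ell_k\}$ and $\{h_k\sigma_k\}$ are summable.

Summing $c_k^-R_k=R_{k+1}-R_k+\ell_k$ shows that $\{c_k^-R_k\}$ is summable and that $\{R_k\}$ converges. Lemma 1, applied to $Z_{k+1}\le Z_k-c_k^+R_k+c_k^-R_k$, shows that $\{Z_k\}$ converges and $\sum_k|c_k|R_k<\infty$. Condition (D) implies $\sum_k|c_k|=\infty$, and hence $R_k\to0$. □

Under (C2) the terms $c_k$ may cancel completely, so that no reserve as in (C1) is available. We will instead use (5) for all pairs of iterates, in the spirit of performance estimation [19].

Let (C2) hold until the end of the proof of Lemma 7. After shifting the index we may take $k_0=0$. We write $\delta:=\theta^3/64\le1/8$. The letter $C$ denotes constants that do not depend on the running indices. From $c_k\ge-1/8$ we obtain $\theta\le h_k<2.07$, and Lemma 4 gives
$$\|g^{k+n}\|^2\le C(9/8)^n\|g^k\|^2,\qquad\|z^{k+n}\|^2\le C(9/8)^n\|z^k\|^2.\tag{15}$$

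For a sequence $u=\{u^k\}$ of vectors, let $Du$ be the sequence with terms
$$Du^k:=(u^k-u^{k+1})/h_k .$$
We use the quadratic form $Q(u,v):=2\langle u,v\rangle-2\|v\|^2$ on $H\times H$ and write $Q_k(u):=Q(u^k,Du^k)$ for a sequence $u$ in $H$. Further, let
$$\zeta^k:=-\sum_{i<k}h_ig^i,\qquad P^k:=(\zeta^k,g^k),$$
so that $D\zeta=g$. Future iterates will be averaged with the weights
$$p_k:=\frac{h_k}{h_k+\theta}\ge\frac12,\qquad\pi_{kj}:=p_j\prod_{l=k}^{j-1}(1-p_l)\quad(j\ge k).$$
They satisfy $\sum_{j\ge k}\pi_{kj}=1$ and $\pi_{kj}\le2^{k-j}$. Finally, define
$$\bar P^k=(\bar\zeta^k,\bar g^k):=\sum_{j\ge k}\pi_{kj}P^j,\qquad f:=\zeta-\bar\zeta,\qquad X_k:=\sum_{k\le i<j}\pi_{ki}\pi_{kj}\,|Q(P^i-P^j)|.$$
By (15), these series and those in the next proof converge absolutely.

**Lemma 6.** *There is a summable sequence $\{\varepsilon_k\}\subset[0,\infty)$ such that, for all $k,m\ge0$,*

(i) $\|D^mg^k\|+\|D^mf^k\|\le C(3/\theta)^m\|g^k\|$ *and* $X_k\le C\|g^k\|^2$,

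(ii) $|Q_k(D^mf)|\le(3/\theta)^{2m}X_k$ *and* $|Q_k(D^mg)|\le(4/\theta)^2(3/\theta)^{2m}X_k$,

(iii) $h_kQ_k(f)\ge\theta\bigl(X_k-\tfrac12X_{k+1}\bigr)-\varepsilon_k\|g^k\|^2$.

*Proof.* Since $h_l(1-p_l)=\theta p_l$, interchanging sums gives
$$f^k=\sum_{j\ge k}\pi_{kj}\sum_{l=k}^{j-1}h_lg^l=\sum_{l\ge k}h_lg^l\prod_{i=k}^l(1-p_i)=\theta\bar g^k .$$
The recursion $\bar P^k=p_kP^k+(1-p_k)\bar P^{k+1}$ gives $\theta D\bar\zeta=f$. Hence $D\bar\zeta=\bar g$ and
$$P-\bar P=(f,Df).\tag{16}$$

(i) By (15), $\|f^k\|=\theta\|\bar g^k\|\le C\|g^k\|$. Every sequence satisfies $\|D^mu^k\|\le(2/\theta)^m\max_{k\le j\le k+m}\|u^j\|$, and $2\sqrt{9/8}<3$. This proves the first bound. For $k\le i<j=k+n$ we have $|Q(P^i-P^j)|\le Cn(9/8)^n\|g^k\|^2$ and $\pi_{kj}\le2^{-n}$, which proves the second.

(ii) We use the identity
$$\sum_{i<j}\nu_i\nu_jQ(P^i-P^j)=\Bigl(\sum_j\nu_j\Bigr)\sum_j\nu_jQ(P^j)-Q\Bigl(\sum_j\nu_jP^j\Bigr),\tag{17}$$
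which is valid for any quadratic form. Let us say that a sequence $Y$ in $H\times H$ has *size* $L$ if each term can be written as
$$Y^k=\sum_{j\ge k}\nu_{kj}P^j\quad\text{with}\quad\sum_{j\ge k}\nu_{kj}=0,\quad|\nu_{kj}|\le L\pi_{kj}.$$
Then $|Q(Y^k)|\le L^2X_k$ by (17). Moreover, $DY$ has size $3L/\theta$, because $\pi_{k+1,j}=(1+h_k/\theta)\pi_{kj}$ for $j>k$ and $(2+h_k/\theta)/h_k\le3/\theta$.

The sequence $P-\bar P$ has size 1, since $1-p_k\le p_k$. The sequence $DP=(g,Dg)$ has size $4/\theta$, since $\pi_{kk}\ge1/2$ and $\pi_{k,k+1}\ge\theta/(2h_k+2\theta)$. Applying $D^m$ to both and using (16) proves (ii).

(iii) Let $\tilde X_k$ be defined like $X_k$, but without absolute values. By (17), $\tilde X_k=\sum_j\pi_{kj}Q(P^j)-Q(\bar P^k)$. Therefore
$$\tilde X_k-(1-p_k)\tilde X_{k+1}=p_k(1-p_k)\,Q(P^k-\bar P^{k+1})=\frac{p_k}{1-p_k}Q(P^k-\bar P^k)=\frac{h_k}{\theta}Q_k(f).$$
As $(1-p_k)\tilde X_{k+1}\le X_{k+1}/2$, it remains to estimate $X_k-\tilde X_k$.

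Let $k\le i<j=k+n$, and put $T_{kn}:=\tau_k+\dots+\tau_{k+n-1}$ and $M:=\max_{k\le l\le j}\|g^l\|$. By (5), we have $Q(u,v)\ge0$ for
$$u:=x^i-x^j+\mu_j(a^i-a^j),\qquad v:=G_{\mu_j}(x^i,a^i)-g^j .$$
From (8) we get
$$u-(\zeta^i-\zeta^j)=\sum_{l=i}^{j-1}(\mu_j-\mu_l)(a^l-a^{l+1}).$$
Here $|\mu_j/\mu_l-1|\le CT_{kn}$, and $\mu_l\|a^l-a^{l+1}\|\le h_l\|g^l\|$ by (3) and (8). Together with (6) and the boundedness of $T_{kn}$, this yields
$$\|u-(\zeta^i-\zeta^j)\|\le CnT_{kn}M,\qquad\|v-(g^i-g^j)\|\le CT_{kn}M.$$
Since $\|\zeta^i-\zeta^j\|\le CnM$ and $\|g^i-g^j\|\le2M$, we conclude from (15) that
$$Q(P^i-P^j)\ge-CnT_{kn}M^2\ge-Cn(9/8)^nT_{kn}\|g^k\|^2.$$
Consequently $\theta(X_k-\tilde X_k)\le\varepsilon_k\|g^k\|^2$ with $\varepsilon_k:=C\sum_{n\ge1}n(9/16)^nT_{kn}$. This sequence is summable, because $\sum_kT_{kn}\le n\sum_k\tau_k$. □

**Lemma 7.** *The assertions of Lemma 5 also hold under (C2).*

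*Proof.* We first construct a potential from differences of all orders. Let
$$e_k:=\sup_{n\ge k}\Bigl(-\sum_{i=k}^{n-1}c_i\Bigr)\in[0,\delta].$$
Then $e_k=\max\{0,e_{k+1}-c_k\}$, so that $d_k:=e_k+c_k-e_{k+1}\in[0,1+\delta]$. For $u\in\{\zeta,f,Dg\}$ put
$$E_k(u):=\sum_{m=0}^\infty\frac{e_k^m}{m!}\|D^mu^k\|^2\qquad(0^0:=1),$$
which is finite by Lemma 6(i). Every sequence $u$ satisfies
$$\|u^k\|^2-\|u^{k+1}\|^2=c_k\|Du^k\|^2+h_kQ_k(u).\tag{18}$$
We apply (18) to each $D^mu$ in $E_{k+1}(u)$. For $m\ge1$, the resulting coefficient of $\|D^mu^k\|^2/m!$ in $E_k(u)-E_{k+1}(u)$ is
$$e_k^m-e_{k+1}^m+mc_ke_{k+1}^{m-1}=\bigl[e_k^m-e_{k+1}^m-me_{k+1}^{m-1}(e_k-e_{k+1})\bigr]+md_ke_{k+1}^{m-1}.$$
It is nonnegative by convexity of $t\mapsto t^m$ on $[0,\infty)$. Keeping only $m=1,2$ among these terms, we obtain
$$E_k(u)-E_{k+1}(u)\ge d_k\|Du^k\|^2+\tfrac12(e_k-e_{k+1})^2\|D^2u^k\|^2+h_k\sum_{m=0}^\infty\frac{e_{k+1}^m}{m!}Q_k(D^mu).\tag{19}$$

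Take $u=f$. By Lemma 6(ii), the terms with $m\ge1$ in the last sum contribute, in absolute value, at most
$$h_k\bigl(\exp(9\theta/64)-1\bigr)X_k\le2.07\cdot\frac\theta2\bigl(\exp(9/32)-1\bigr)X_k\le0.35\,\theta X_k .$$
Here we used $\theta\le2$ and the convexity of $\exp$. With Lemma 6(iii),
$$E_k(f)-E_{k+1}(f)\ge\theta(0.65X_k-0.5X_{k+1})-\varepsilon_k\|g^k\|^2.\tag{20}$$

Next, let $F_k:=E_k(\zeta)-\|\zeta^k\|^2+\|z^k\|^2$ and
$$\Delta_k:=2h_k\sigma_k+d_k\|g^k\|^2+\tfrac12(e_k-e_{k+1})^2\|Dg^k\|^2\ge0.$$
For $u=\zeta$, subtract (18) from (19) and add the consequence
$$\|z^k\|^2-\|z^{k+1}\|^2\ge c_k\|g^k\|^2+2h_k\sigma_k-C\tau_k\|z^k\|^2$$
of (13). The terms $h_kQ_k(\zeta)$ and $c_k\|g^k\|^2$ cancel. Since $D^m\zeta=D^{m-1}g$ for $m\ge1$, Lemma 6(ii) provides a constant $K>0$ with
$$F_k-F_{k+1}\ge\Delta_k-KX_k-C\tau_k\|z^k\|^2.$$
In view of (20), the potential $V_k:=F_k+(20K/\theta)E_k(f)$ satisfies
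$$V_k-V_{k+1}\ge\Delta_k+12K\bigl(X_k-\tfrac56X_{k+1}\bigr)-\varepsilon_k'\|z^k\|^2\tag{21}$$
with a summable sequence $\{\varepsilon_k'\}\subset[0,\infty)$. By Lemma 6(i),
$$\|z^k\|^2\le V_k\le\|z^k\|^2+C\|g^k\|^2.\tag{22}$$

To remove $X_{k+1}$ from (21), set $W_k:=\sum_{n\ge0}(5/6)^nV_{k+n}$. Because $\frac56\cdot\frac98=\frac{15}{16}<1$, it follows from (15), (22) and Lemma 6(i) that $W_k$ is finite and that $(5/6)^nX_{k+n}\to0$ as $n\to\infty$. When (21) is summed with these weights, the $X$-terms telescope. Using (15) and $\|z^k\|^2\le W_k$, we get
$$W_{k+1}\le(1+\lambda_k)W_k-\Delta_k-12KX_k,\qquad\lambda_k:=C\sum_{n\ge0}(15/16)^n\varepsilon'_{k+n}.$$
The sequence $\{\lambda_k\}$ is summable. By Lemma 1, $\{z^k\}$ is bounded, and $\{\Delta_k\}$ and $\{X_k\}$ are summable. This proves the first assertion. Moreover, $\{V_k\}$ converges by (21) and Lemma 1.

Now let (D) hold. From $c_k=d_k+e_{k+1}-e_k$ and the boundedness of $\{d_k\}$ and $\{e_k\}$ we obtain
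$$\sum_k\bigl(d_k+(e_k-e_{k+1})^2\bigr)=\infty .$$
As $\{\Delta_k\}$ is summable, $\min\{\|g^k\|,\|Dg^k\|\}\to0$ along a subsequence. The inequality $Q(u,v)\le\|u\|^2-\|v\|^2$, Lemma 6(ii) and $X_k\to0$ show that, for each fixed $m\ge0$,
$$\|D^{m+1}g^k\|^2\le\|D^mg^k\|^2+o(1).$$
Hence $D^mg^k\to0$ along the subsequence for every $m\ge1$. By Lemma 6(i) and dominated convergence, $E_k(Dg)\to0$ along this subsequence.

On the other hand, (19) and Lemma 6(ii) give $E_{k+1}(Dg)\le E_k(Dg)+CX_k$. So the whole sequence $\{E_k(Dg)\}$ converges, and its limit is 0. In particular, $g^{k+1}-g^k\to0$. With (12) we obtain, for each fixed $n\ge1$,
$$z^k-z^{k+n}=(h_k+\dots+h_{k+n-1})\,g^k+o(1).$$
Thus $\limsup_k\|g^k\|\le2\sup_k\|z^k\|/(n\theta)$ for all $n$, which means $g^k\to0$. Finally, $\{\|z^k\|\}$ converges by (22). □

**Theorem 1.** *Let $(A,B)$ be an $(\alpha,\beta)$-monotone pair of maximal monotone operators with $\alpha,\beta\ge0$, and let (1) have a solution. Suppose that $\{\tau_k\}$ is summable and that (C1) or (C2) holds. Then $\{(x^k,a^k)\}$ is bounded, and the following assertions are valid.*

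(a) *If (D) holds, then $x^k-y^k\to0$ and $\{(x^k,a^k)\}$ converges weakly to a point of $S$. If also $\alpha+\beta>0$, then $\{x^k\}$ converges strongly to the unique solution of (1).*

(b) *If $\alpha>0$ and $\inf_k\gamma_k>0$, then $\{x^k\}$ converges strongly to the unique solution, whether or not (D) holds.*

(c) *If $\alpha=0$ and (D) fails, then there is a $(0,\beta)$-monotone pair of maximal monotone operators on $\mathbb R^2$ with the unique solution $0$ for which the same sequences $\{\mu_k\}$ and $\{\gamma_k\}$ give $\inf_k\|x^k\|>0$ whenever $x^0\ne0$.*

*Proof.* By Lemmas 5 and 7, $\{z^k\}$ and $\{g^k\}$ are bounded. Due to (3), (4) and (7), so are $\{(x^k,a^k)\}$ and $\{(y^k,b^k)\}$. Suppressing the index, we write $\hat x:=x^k-x^*$, $\hat y:=y^k-x^*$, $\hat a:=a^k-a^*$ and $\hat b:=b^k+a^*$. Then (5) reads
$$\frac{\sigma_k}{\mu_k(1+\mu_k\omega)}=\langle\hat x,\hat a\rangle+\langle\hat y,\hat b\rangle-\omega\|\hat x-\hat y\|^2.\tag{23}$$

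(a) Lemmas 5 and 7 give $g^k\to0$, so $x^k-y^k\to0$ and $a^k+b^k\to0$. As in [6], consider the maximal monotone operator
$$\mathcal M(x,b):=(A(x)+b)\times(B^{-1}(b)-x).$$
We have $(a^k+b^k,\,y^k-x^k)\in\mathcal M(x^k,b^k)$. Hence each weak cluster point $(x,a)$ of $\{(x^k,a^k)\}$ satisfies $0\in\mathcal M(x,-a)$, that is, $(x,a)\in S$.

Let $(x_1,a_1)$ and $(x_2,a_2)$ be two such points, and put $u^k:=x^k+\bar\mu a^k$ and $u_i:=x_i+\bar\mu a_i$. Since $(x^*,a^*)\in S$ was arbitrary and $\mu_k\to\bar\mu$, both sequences $\{\|u^k-u_i\|\}$ converge. Then $\{\langle u^k,u_1-u_2\rangle\}$ converges. Passing to the two subsequences gives $u_1=u_2$, and the cluster points coincide by (3). This proves weak convergence.

Since $\sigma_k\le\|g^k\|\|z^k\|\to0$, (23) yields $\alpha\|\hat x\|^2+\beta\|\hat y\|^2\to0$. If $\alpha+\beta>0$, it follows that $x^k\to x^*$.

(b) Now $\sigma_k\to0$ by Lemmas 5 and 7. The right-hand side of (23) is the sum of the three nonnegative terms
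$$\langle\hat x,\hat a\rangle-\alpha\|\hat x\|^2,\qquad\langle\hat y,\hat b\rangle-\beta\|\hat y\|^2,\qquad\frac{\|\alpha\hat x+\beta\hat y\|^2}{\alpha+\beta},$$
so each of them tends to 0. For $\beta=0$ the third term gives the claim.

For $\beta>0$ it gives $\hat y=-(\alpha/\beta)\hat x+o(1)$. Inserting this into the second term, we get $\langle\hat x,\hat b\rangle+\alpha\|\hat x\|^2\to0$. Adding the first term yields $\langle\hat x,\hat a+\hat b\rangle\to0$. Since $\mu_k(\hat a+\hat b)=\hat x-\hat y=(1+\alpha/\beta)\hat x+o(1)$, we conclude that $\hat x\to0$.

(c) Here $h_k=\gamma_k$. Identify $\mathbb R^2$ with $\mathbb C$, and let $A(x):=\mathrm ix$ and $\operatorname{graph}B:=\{0\}\times\mathbb C$. This pair is $(0,\beta)$-monotone for every $\beta\ge0$. We have $y^k=0$, and (8) gives
$$|x^{k+1}|^2=(1-t_kc_k)|x^k|^2,\qquad t_k:=1/(1+\mu_k^2).$$
All factors are positive, since $c_k\le1$. The sequence $\{t_k\}$ has bounded variation. By Lemma 3 and summation by parts, $\sum_kt_kc_k$ has bounded partial sums. Since also $\sum_kc_k^2<\infty$, the partial sums of $\sum_k\ln(1-t_kc_k)$ are bounded. □

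**Remark 3.** By Remark 2, part (a) contains [10, Theorem 1(a)]. Part (b) contains the case $\alpha>0$ of [10, Theorem 1(b)]. For $\alpha=0<\beta$, the latter statement needs an additional assumption: $A=0$, $\operatorname{graph}B=\{0\}\times H$ and $\gamma_k=2$ give $x^{k+1}=-x^k$. Parts (a) and (c) show that (D) is exactly the missing assumption.

**Remark 4.** Neither of (C1) and (C2) implies the other. Condition (C1) admits unbounded parameters, see Theorem 3(a), whereas (C2) does not. For the converse, let $\alpha=\beta=0$ and
$$\gamma_k:=1+\sqrt{1-(\sin k)/20}.$$
Then $c_k=(\sin k)/20$, and all sums of consecutive terms have modulus at most $1/(20\sin\frac12)<0.105$. Thus (C2) holds with $\theta=1.97$, and (D) holds. Condition (C1) fails by (11). This method converges although the series $\sum_k\gamma_k(2-\gamma_k)$ has bounded partial sums.

## 5. Sharpness of the conditions

We begin with periodic parameters. In the next theorem, all sums and products extend over one period.

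**Theorem 2.** *Let $\{\tau_k\}$ be summable, let $\{h_k\}$ be periodic, and put $\Sigma:=\sum c_k$.*

(a) *If $\sum c_k^+>\prod(1+c_k^-)-1$, then (C1) and (D) hold. With at most one long step per period, this assumption just means $\Sigma>0$.*

(b) *Suppose that $\sum c_k^-\le\theta^3/64$ for $\theta:=\min\{2,\min_kh_k\}$ and that $h_k\neq2$ for some $k$. If $\Sigma\ge0$, then (C2) and (D) hold.*

(c) *If $\Sigma<0$ and $\mu_k=\mu$ is fixed, then there is a linear $(\alpha,\beta)$-monotone pair on $\mathbb R^2$ for which $\{x^k\}$ is unbounded whenever $x^0\ne0$.*

*Proof.* (a) Let $N$ be the period, $F:=\sum c_k^+$ and $\Pi:=\prod(1+c_k^-)$. Choose $\bar v>1$ with $(\Pi-1)\bar v\le F$, and start (10) at $v_0:=\Pi\bar v$. Then $v_k\ge\bar v$ for $k<N$, and $v_{k+N}\ge(v_k+F)/\Pi$ for all $k$. By induction, $v_k\ge\bar v$ for all $k$. Condition (D) follows from $\Sigma\ge F-(\Pi-1)>0$.

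(b) A sum of consecutive terms consists of full periods and a remainder that is at least $-\sum c_k^-$. This gives (C2). Each period contributes $\Sigma+\sum c_k^2>0$ to the series in (D).

(c) Choose $\alpha'>\alpha$ and $\beta'>\beta$ such that $\omega':=\alpha'\beta'/(\alpha'+\beta')$ is close enough to $\omega$ to ensure
$$\Sigma':=\sum\gamma_k(2+2\mu\omega'-\gamma_k)<0.$$
On $\mathbb C$, let $A$ and $B$ be multiplication by $\alpha'(1+\mathrm it)$ and $\beta'(1+\mathrm it)$. Then $x^{k+1}=(1-\gamma_k/\lambda)x^k$, where
$$\lambda:=1+\mu\omega'(1+\mathrm it)+\frac1{\mu(\alpha'+\beta')(1+\mathrm it)}.$$
As $t\to\infty$, we have $|\lambda|\to\infty$ and $\operatorname{Re}\lambda\to1+\mu\omega'$. Hence
$$\prod|1-\gamma_k/\lambda|^2=1-|\lambda|^{-2}\bigl(\Sigma'+o(1)\bigr),$$
which exceeds 1 for large $t$. □

For $\alpha=\beta=0$, a period with $N-1$ unit steps and one step $\gamma$ has $\Sigma=N-(\gamma-1)^2$. This gives the threshold $1+\sqrt N$ stated in the introduction.

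The last theorem limits the size of long steps and the length of their runs. The cycle in part (b) is obtained by interpolation, an approach used for first-order methods in [12].

**Theorem 3.** *Let $\alpha=\beta=0$ and $\mu_k=1$ for all $k$.*

(a) *There is a sequence $\{\gamma_k\}$ satisfying (C1) and (D) with $\gamma_k=\sqrt k/2$ for infinitely many $k$. Conversely, if a sequence $\{\gamma_k\}$ yields bounded iterates for all solvable inclusions (1) in $\ell^2$ and all starting points, then $\gamma_k=O(\sqrt k)$.*

(b) *Let $\gamma>2$ and $q:=\gamma-1$. For all sufficiently large even $m$ and $n:=\lfloor(1-q^{-2})q^{m/2}/16\rfloor$, the periodic sequence consisting of $m$ values $\gamma$ followed by $n+2$ values $1$ satisfies (D). Nevertheless, it produces a nonconstant periodic sequence $\{x^k\}$ for some solvable inclusion (1) in $\mathbb R^2$.*

*Proof.* In both constructions below $A=0$, so that $x^k=y^k+b^k$ and $x^{k+1}=x^k-\gamma_kb^k$.

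(a) Let $\gamma_k:=2^{j-1}$ for $k=4^j$ with $j\ge3$, and $\gamma_k:=1$ otherwise. The step $k=4^j$ has $c_k^-\le4^{j-1}$. It is preceded by at least $3\cdot4^{j-1}-1\ge2c_k^-$ consecutive unit steps. So (10) with $v_0=2$ gives $v_k\ge2$ for all $k$. Thus (C1) holds, and (D) follows from (11).

For the converse, regard the complex space $\ell^2$ as a real Hilbert space, and let $(Bx)_j:=\mathrm ix_j/\sqrt j$ for $j\ge1$. Then
$$|x_j^{k+1}|^2=\Bigl(1-\frac{c_k}{j+1}\Bigr)|x_j^k|^2.$$
The maps $x^0\mapsto x^k$ are linear and bounded. By the uniform boundedness principle, there is $M$ with $\prod_{i=0}^k(1-c_i/(j+1))\le M$ for all $j$ and $k$. Take $j=k\ge1$. Since $c_i\le1$, the first $k$ factors have product at least $1/3$. Hence $\gamma_k(\gamma_k-2)\le3M(k+1)$.

(b) Put $U:=q^{m/2}$, $\xi:=1/U$ and $T:=(1-q^{-2})U/4$, so that $n=\lfloor T/4\rfloor$. For large $m$ we have $m\gamma+2n+4\le T$ and $\Sigma=n+2-m\gamma(\gamma-2)>0$. The latter gives (D). Consider the following pairs $(y,b)$.

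| Pair | $y$ | $b$ |
|---|---|---|
| $L_j$, $0\le j<m$ | $(0,\,-j\gamma-1)$ | $((-q)^j\xi,\ 1)$ |
| $R$ | $(T,\ 2n+2)$ | $(U-T,\ -m\gamma-2n-2)$ |
| $K_n$ | $(\xi,\ 2n)$ | $(T-\xi,\ 2)$ |
| $K_j$, $0\le j<n$ | $(\xi,\ 2j)$ | $(0,\ 2)$ |
| $O$ | $(0,\,-m\gamma-1)$ | $(0,\ 0)$ |

We check that $\langle\Delta y,\Delta b\rangle\ge0$ for any two of them.

- The product vanishes for two pairs of type $L$ and for two pairs of type $K$.
- For $L_j$ and $O$ it equals $(m-j)\gamma$.
- For a pair of type $K$ and one of $L_j$, $O$, it is at least $-\xi U+1=0$.
- For $R$ and any other pair, the first components satisfy $\Delta y_1\ge T/2$ and $\Delta b_1\ge U-2T-U/q^2=2T$. The second components have modulus at most $m\gamma+2n+4\le T$. So the product is nonnegative.

Let $B$ be a maximal monotone extension of this set. The pair $O$ shows that (1) is solvable. Starting from $x^0=(\xi,0)$, the $m$ long steps use $L_0,\dots,L_{m-1}$ and lead to $(U,-m\gamma)$. The unit steps then use $R,K_n,\dots,K_0$ and return to $x^0$. □

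**Remark 5.** In Theorem 3(b) we have $\gamma_k\ge1$, and all sums of consecutive $c_k$ are bounded below. Hence $\theta^3/64$ in (C2) cannot be replaced by an arbitrary constant. The example also shows that compensating a run of $m$ long steps can require exponentially many unit steps. By Theorem 2(a), $\lceil q^{2m}\rceil$ of them always suffice. We do not claim that this exponent or the constant $\theta^3/64$ is optimal, and we have not characterized convergence for sequences that satisfy neither (C1) nor (C2).

## References

[1] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule, arXiv:2309.07879.

[2] F. Atenas, H.H. Bauschke, M.N. Dao, M.K. Tam, Relocated fixed-point iterations with applications to variable stepsize resolvent splitting, SIAM J. Optim. 36 (2026) 1297–1325.

[3] F. Atenas, M.N. Dao, M.K. Tam, Variable stepsize distributed forward-backward splitting methods as relocated fixed-point iterations, arXiv:2601.15531.

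[4] S. Bartz, M.N. Dao, H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, J. Global Optim. 82 (2022) 351–373.

[5] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[6] L.M. Briceño-Arias, P.L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, SIAM J. Optim. 21 (2011) 1230–1250.

[7] P.L. Combettes, Solving monotone inclusions via compositions of nonexpansive averaged operators, Optimization 53 (2004) 475–504.

[8] P.L. Combettes, J.I. Madariaga, A geometric framework for stochastic iterations, arXiv:2504.02761.

[9] J. Diakonikolas, P. Wang, Potential function-based framework for making the gradients small in convex and min-max optimization, arXiv:2101.12101.

[10] Y. Dong, A. Fischer, A family of operator splitting methods revisited, Nonlinear Anal. 72 (2010) 4307–4315.

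[11] P. Giselsson, M. Fält, S. Boyd, Line search for averaged operator iteration, in: Proceedings of the 55th IEEE Conference on Decision and Control, 2016.

[12] B. Goujaud, A. Dieuleveut, A. Taylor, Counter-examples in first-order optimization: a constructive approach, arXiv:2303.10503.

[13] B. Grimmer, Provably faster gradient descent via long steps, SIAM J. Optim. 34 (2024) 2588–2608.

[14] C.W. Groetsch, A note on segmenting Mann iterates, J. Math. Anal. Appl. 40 (1972) 369–372.

[15] B.S. He, L.Z. Liao, S.L. Wang, Self-adaptive operator splitting methods for monotone variational inequalities, Numer. Math. 94 (2003) 715–737.

[16] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[17] D.A. Lorenz, Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence, Comput. Optim. Appl. 74 (2019) 67–92.

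[18] R.D.C. Monteiro, C.-K. Sim, Complexity of the relaxed Peaceman–Rachford splitting method for the sum of two maximal strongly monotone operators, Comput. Optim. Appl. 70 (2018) 763–790.

[19] E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: Tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020) 2251–2271.

[20] M. Santamaria, Sharp convergence of extended Douglas–Rachford splitting with variable relaxation, arXiv:2611.29137.

[21] C.-K. Sim, Solution to a monotone inclusion problem using the relaxed Peaceman–Rachford splitting method: Convergence and its rates, arXiv:2111.04177.

[22] B.F. Svaiter, On weak convergence of the Douglas–Rachford method, SIAM J. Control Optim. 49 (2011) 280–287.
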